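# Load Balancing in the $L_p$ Norm with Constant-Competitive Migration

Claude

*Autonomous unpublished manuscript*

## Abstract

Jobs arrive at a set of $n$ servers and leave without warning. The load of a job depends on where it is placed. A job may be moved at a cost given by a metric of its own, and its first placement counts as a move from a given origin. The goal is to keep the $L_p$ norm of the loads under a given bound while paying little for migration.

We give a deterministic online algorithm that never exceeds the bound by more than a factor $O(\min\{p,\log n\}/\varepsilon)$. It pays at most $3+2\sqrt2+\varepsilon$ times as much as the best offline schedule that respects the bound, plus an arbitrarily small constant. For fixed $p$, neither factor depends on the servers, the jobs, their durations, or the metrics. Earlier general guarantees of this kind concern the maximum load and lose at least a logarithmic factor in migration.

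We also prove matching lower bounds. Any constant migration ratio requires a load factor $\Omega(\min\{p,\log n\})$, even with randomization. For $p>1$, a deterministic migration ratio below $3+2\sqrt2$ requires a load factor polynomial in $n$. As an application, single-copy file migration with limited memories has a constant-competitive algorithm on every network, given $O(\log n)$ times the offline memory.

## 1 Introduction

In *load balancing with migration*, $n\ge2$ servers are shared by jobs that come and go. When job $j$ arrives, it presents a finite nonempty set $A_j$ of *placements* and a load vector $r_j(u)\in\mathbb R_{\ge0}^n$ for each $u\in A_j$. Usually a placement is a permissible server, and the job loads only that server, by an amount that depends on both. A placement may also be a path in a network whose links are the servers.

The job also presents an *origin* $o_j$, which need not be a placement, and a metric $d_j$ on $A_j\cup\{o_j\}$. The job starts at $o_j$, and moving it from $u$ to $v$ costs $d_j(u,v)$. These data stay fixed while the job is present. Its departure time is unknown. If all distances are 1, the cost counts assignments and reassignments. If $d_j$ is network distance multiplied by the size of the job, the cost measures traffic.

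The input comes in rounds. In round $t$ some jobs leave, some arrive, and a bound $\Lambda_t>0$ is announced. The algorithm then chooses a placement for every job present. Let $L_t$ be the sum of the chosen load vectors. A schedule is *feasible* if $|L_t|_p\le\Lambda_t$ in every round, and we assume that a feasible schedule exists. For example, $\Lambda_t$ may be a fixed capacity, or a multiple of the best norm attainable for the jobs present.

We call an online algorithm *$(\alpha,\beta)$-competitive* if on every input
$$|L_t|_p\le\alpha\Lambda_t\ \text{ for all }t,\qquad\text{and}\qquad M\le\beta M^*+\eta .$$
Here $M$ is its total migration cost, $M^*$ is the least migration cost of a feasible offline schedule, and $\eta$ does not depend on the input. We call $\alpha$ the *load factor* and $\beta$ the *migration ratio*.

For jobs that neither leave nor move, Awerbuch, Azar, Grove, Kao, Krishnan and Vitter [2] showed that the greedy algorithm is $O(p)$-competitive in the $L_p$ norm. Thus the average delay, which corresponds to $p=2$, escapes the factor $\log n$ that is lost for the maximum load. They noted an extension to known durations, and suggested that unknown durations could be handled by rerouting.

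Without rerouting, unknown durations force a ratio $\Omega(\sqrt n)$ for the maximum load [6]. (This is why first placements cannot all be free in our model: a static offline schedule would then have $M^*=0$.) Predictions of the durations help [7], and $O(\log n)$ reroutings per job give ratio $O(\log n)$ [3]. Krishnaswamy, Li and Suriyanarayana [17] showed that a constant ratio can require polynomially many reassignments per job, even offline. They concluded that a different measure of migration is needed.

Bhattacharya, Buchbinder, Levin and Saranurak [9] proposed comparing with $M^*$. They consider the maximum load and count reassignments. For $N$ jobs with at most $r$ permissible servers each, they obtain a deterministic $(2+\varepsilon,\,O_\varepsilon(\log N\log r))$-competitive algorithm and a randomized $(O(\log\log N/\log\log\log N),\,O(\log r))$-competitive one. Unlike us, they also allow the loads of a job to change. Constant migration ratios are known in special cases, among them orienting an unweighted graph [11], managing a single cache [18], and assignment, flow and transportation problems without departures [14, 15, 17].

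Must the logarithms come back once jobs can leave and moves must be paid for? We show that they need not, whatever the loads and the metrics.

**Theorem 1.1** *For every $1\le p\le\infty$ and $0<\varepsilon\le1$, there is a deterministic algorithm that is*
$$\Bigl(O\bigl(\min\{p,\log n\}/\varepsilon\bigr),\ \ 3+2\sqrt2+\varepsilon\Bigr)\text{-competitive}.$$
*The additive constant can be any positive number.*

For $p=\infty$ our load factor is larger than those of [9]. This is unavoidable, and the constant $3+2\sqrt2\approx5.83$ is also the right one.

**Theorem 1.2** *(a) For $1\le p\le\infty$ and $\beta\ge1$, every $(\alpha,\beta)$-competitive algorithm, deterministic or randomized, has $\alpha\ge2^{-18\beta}\min\{p,\log_2n\}$.*

*(b) For fixed $1<p\le\infty$ and fixed $\beta<3+2\sqrt2$, every deterministic $(\alpha,\beta)$-competitive algorithm has $\alpha\ge n^{\Omega(1)}$.*

The algorithm keeps a calendar of reserved future load. Each job spends a budget on the itinerary that lasts longest at the calendar's prices. If the job outlives the itinerary, it tries again with a larger budget. A reservation is never cancelled, even when its owner leaves. Prices therefore only rise, and each job can plan all the moves of an itinerary by solving an offline shortest path problem.

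Several ingredients are borrowed. Pricing by the increase in the $p$th power comes from [2], and treating each server at each time as a separate resource comes from [2, 8]. Geometric budgets are standard [13]. We also use a clock that runs only during overload, which resembles the collection of rent in Young's caching algorithm [18].

In Section 2 we describe the algorithm. We first show that for fixed $p$ it is constant-competitive for total delay plus migration cost, and then deduce Theorem 1.1. Section 3 proves the lower bounds, which hold even for jobs of equal load. In Section 4 we apply Theorem 1.1 to file migration with limited memories.

## 2 Leasing the Servers

We begin with a problem in continuous time. It has no bounds $\Lambda_t$, and a schedule is instead charged for the load it creates. Assume for now that $p$ is finite, and write $f(X)=|X|_p^p$.

We use two properties of $f$ on nonnegative vectors. First, since $x^p$ is convex,
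$$f(X+Z)-f(X)\le f(Y+Z)-f(Y)\qquad\text{whenever }X\le Y.\tag{1}$$
Second, for $0<\theta\le1$,
$$f(X+Y)\le(1+\theta)f(X)+(2p/\theta)^{p-1}f(Y).\tag{2}$$
To see (2), put $\lambda=\theta/(2p)$. Convexity gives $f(X+Y)\le(1-\lambda)^{1-p}f(X)+\lambda^{1-p}f(Y)$, and
$$(1-\lambda)^{p-1}\ge(1-\lambda)^p\ge1-\theta/2\ge1/(1+\theta).$$

There are finitely many jobs, numbered $1,2,\dots$ in order of arrival. Job $j$ is present during an interval $[a_j,b_j]$, which may be a single point. A schedule gives it a right-continuous step function $x_j:[a_j,b_j]\to A_j$. If a step function for job $j$ takes the values $u_1,\dots,u_k$ in order, its *length* is
$$d_j(o_j,u_1)+d_j(u_1,u_2)+\dots+d_j(u_{k-1},u_k).$$
By the triangle inequality, passing to a subsequence cannot increase the length.

The migration cost $M$ of a schedule is the sum of the lengths of the $x_j$. Its *total delay* is
$$S=\int f(L(s))\,ds,\qquad\text{where }L(s)=\sum_{j\text{ present at }s}r_j(x_j(s)).$$
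Note that $S^{1/p}$ is the norm over servers and time considered in [2].

### 2.1 The Algorithm

The *calendar* is a function $C:[0,\infty)\to\mathbb R^n_{\ge0}$, initially zero. A *lease* for job $j$ is a right-continuous step function $y:[\tau,e)\to A_j$, where $\tau<e\le\infty$. Its *price* is
$$\int_\tau^e\Bigl(f\bigl(C(s)+r_j(y(s))\bigr)-f\bigl(C(s)\bigr)\Bigr)\,ds .$$
*Buying* the lease adds $r_j(y(s))$ to $C(s)$ for all $s\in[\tau,e)$. This increases
$$\Phi=\int_0^\infty f(C(s))\,ds$$
by exactly the price. The length of every lease is measured from the origin $o_j$, wherever the job happens to be.

Let $R=1+\sqrt2$, and fix $\eta>0$. The algorithm LEASE treats job $j$ as follows.

1. On arrival, the job receives the budget $\min_{u\in A_j}d_j(o_j,u)+2^{-j}\eta$.
2. Among the leases that start now and whose length plus price is at most the budget, it buys one that ends latest. It then follows this lease.
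3. If the lease ends while the job is present, the budget is multiplied by $R$ and Step 2 is repeated.
4. When the job leaves, the calendar is not changed.

Renewals that are due at some instant are made, in any order, before the departures and arrivals of that instant.

**Lemma 2.1** *The lease required in Step 2 exists and can be found by dynamic programming. It can be chosen to change placement only at end times of earlier leases.*

*Proof:* The budget exceeds the distance from $o_j$ to the nearest placement, so a sufficiently short lease is affordable.

Let $\tau_0$ be the current time, let $\tau_1<\dots<\tau_m$ be the finite end times of earlier leases that come after $\tau_0$, and put $\tau_{m+1}=\infty$. By induction the calendar is constant on each interval $[\tau_k,\tau_{k+1})$. On that interval each placement $u$ therefore has a constant price $\pi_k(u)\ge0$ per unit time.

Given a lease, keep in each interval only the cheapest placement that it visits there. Neither the price nor the length increases, so it suffices to consider leases that are constant on each interval. The least length plus price with which such a lease can enter $u$ at time $\tau_k$ is given by
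$$F_0(u)=d_j(o_j,u),\qquad F_{k+1}(u)=\min_{v\in A_j}\bigl\{F_k(v)+(\tau_{k+1}-\tau_k)\pi_k(v)+d_j(v,u)\bigr\}.$$
For budget $B$, the latest end time is the maximum of
$$\min\bigl\{\tau_{k+1},\ \tau_k+(B-F_k(u))/\pi_k(u)\bigr\}$$
over the finitely many pairs with $k\le m$ and $F_k(u)\le B$. A quotient with denominator zero is read as $\infty$. □

### 2.2 Delay Plus Migration

Stop the run at any moment by which finitely many leases have been bought, and truncate the input there. Let $W_j$ be the budget of the last lease bought by job $j$, and let $W=\sum_jW_j$. We bound the cost of LEASE in terms of $W$, and then bound $W$ in terms of any other schedule.

**Lemma 2.2** *We have $S\le\Phi\le2W$ and $M\le RW$.*

*Proof:* Every job follows a lease that it has bought, so $L(s)\le C(s)$ and $S\le\Phi$. The budgets of job $j$ before its last one sum to at most $W_j/(R-1)$. Since $\Phi$ is the sum of all prices paid,
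$$\Phi\le\Bigl(1+\frac1{R-1}\Bigr)W\le2W.$$

By the triangle inequality, we may charge the job as if it returned to its origin between leases. A lease with budget $B$ costs at most $B$ to follow, and at most $B$ to return from. There is no return from the last lease. Hence
$$M\le\Bigl(1+\frac2{R-1}\Bigr)W=RW.\qquad\square$$

**Lemma 2.3** *Consider any schedule for the same jobs, with migration cost $M^*$ and total delay $S^*$. For every $0<\theta\le1$,*
$$W\le R\bigl(M^*+\eta+2\theta W+(2p/\theta)^{p-1}S^*\bigr).\tag{3}$$

*Proof:* Let $x_j^*$ be the function that this schedule gives to job $j$, let $M_j^*$ be its length, and let $L^*(s)$ be the schedule's load. Let $C$ be the calendar at the moment when we stopped, and define
$$P_j=\int_{a_j}^{b_j}\Bigl(f\bigl(C(s)+r_j(x_j^*(s))\bigr)-f\bigl(C(s)\bigr)\Bigr)\,ds .$$
We claim that
$$W_j\le R\,(M_j^*+P_j+2^{-j}\eta).\tag{4}$$
If job $j$ has bought only one lease, this holds because $M_j^*\ge\min_ud_j(o_j,u)$.

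Otherwise, its next-to-last lease had budget $W_j/R$ and covered an interval $[\tau,e)$ with $a_j\le\tau<e\le b_j$. The restriction of $x^*_j$ to $[\tau,e)$ is also a lease, of length at most $M_j^*$. The calendar has only grown since the purchase at time $\tau$. By (1), the price of this restriction at that time was therefore at most $P_j$.

Suppose that $M_j^*+P_j<W_j/R$. Since prices per unit time are bounded, the restriction could then have been prolonged slightly past $e$, at its last placement, within the budget. This contradicts the choice made in Step 2, and proves (4).

It remains to sum the $P_j$, which we do as in the analyses of the greedy algorithm in [12, 16]. Fix a time $s$, and let $Z_1,\dots,Z_k$ be the load vectors that make up $L^*(s)$. Omitting the argument $s$ and using (1) and then (2), we get
$$
\begin{aligned}
\sum_i\bigl(f(C+Z_i)-f(C)\bigr)
&\le\sum_i\bigl(f(C+Z_1+\dots+Z_i)-f(C+Z_1+\dots+Z_{i-1})\bigr)\\
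&=f(C+L^*)-f(C)\\
&\le\theta f(C)+(2p/\theta)^{p-1}f(L^*).
\end{aligned}
$$
Integration gives $\sum_jP_j\le\theta\Phi+(2p/\theta)^{p-1}S^*$. Now sum (4) over $j$ and use $\Phi\le2W$. □

**Theorem 2.1** *Let $1\le p<\infty$. For every input and every offline schedule, LEASE satisfies*
$$S+M\le22\bigl(M^*+(20p)^{p-1}S^*+\eta\bigr).$$

*Proof:* Take $\theta=1/10$. Then $2R\theta<1/2$, so (3) gives
$$W\le2R\bigl(M^*+(20p)^{p-1}S^*+\eta\bigr)$$
at every moment considered above. With $N$ jobs, every purchase increases $W$ by at least $2^{-N}\eta$. Hence only finitely many purchases are made, and the bound holds at the end of the run. By Lemma 2.2 we have $S+M\le(2+R)W$, and $2R(2+R)<22$. □

In particular, for $p=2$ the sum of delay and migration cost can be kept within an absolute constant factor of optimal, with no knowledge of the durations.

### 2.3 Bounding the Load in Every Round

We return to the problem of Section 1. We simulate LEASE on an artificial clock that advances only while the load is too high.

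*Proof of Theorem 1.1:* First let $p$ be finite, and put
$$\theta=\varepsilon/50,\qquad\alpha=2p/\theta=100p/\varepsilon .$$
Let $s_0=0$. In round $t$, report the departures and arrivals to LEASE at time $s_{t-1}$. Run the clock until the first time $s_t\ge s_{t-1}$ at which the load of the jobs present has norm at most $\alpha\Lambda_t$. Output their placements at time $s_t$. The load bound then holds by construction. We must show that the clock stops, and bound the migration cost.

Take an optimal feasible schedule for the rounds. Turn it into a schedule in continuous time by using its round-$t$ placements while the clock runs in round $t$. At the final instant of a job, use the placement of its last round. The migration cost of this schedule is at most $M^*$.

While the clock runs in round $t$, we have
$$f(L(s))>\alpha^p\Lambda_t^p\ge\alpha^pf(L^*(s)).$$
Thus $S\ge\alpha^pS^*$ at every moment, and Lemma 2.2 gives
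$$(2p/\theta)^{p-1}S^*=\alpha^{p-1}S^*\le S/\alpha\le2W/\alpha\le\theta W.$$
Substituting into (3), we obtain
$$W\le\frac{R\,(M^*+\eta)}{1-3R\theta}.\tag{5}$$

As before, (5) bounds the number of purchases. It also bounds $S$, which grows at rate more than $(\alpha\Lambda_t)^p>0$ during round $t$. So the clock cannot run forever. The load is a right-continuous step function, and hence the time $s_t$ exists.

The placements that we output for a job are a subsequence of those it visits in the simulation. By Lemma 2.2 and (5), our migration cost is at most
$$\frac{R^2}{1-3R\theta}(M^*+\eta)\le\frac{R^2}{1-0.145\,\varepsilon}(M^*+\eta)\le(R^2+\varepsilon)(M^*+\eta).$$
Here $R^2=3+2\sqrt2$, and the last step uses $0.145(R^2+1)<1$. The additive constant is at most $7\eta$, and $\eta$ was arbitrary.

Finally, let $q=\log_2n$ and suppose that $q<p\le\infty$. Then $|X|_p\le|X|_q\le2|X|_p$. We run the algorithm above for the $L_q$ norm with the bounds $2\Lambda_t$. Every feasible schedule remains feasible, and the load factor in the $L_p$ norm is $200q/\varepsilon$. □

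**Remark 2.1** By (5), job $j$ buys $O(j+\log(2+M^*/\eta))$ leases. If the placements are listed explicitly, Lemma 2.1 shows that the number of arithmetic operations and evaluations of $f$ is polynomial in the size of the input and $\log(2+M^*/\eta)$.

**Remark 2.2** The proof applies to any monotone norm whose $p$th power satisfies (1). Kesselheim, Molinaro and Singla call such a norm *$p$-supermodular*. They show that every monotone symmetric norm is within a factor $O(\log n)$ of an $O(\log n)$-supermodular norm [16, Theorem 1.3]. Every monotone symmetric norm therefore admits migration ratio $3+2\sqrt2+\varepsilon$ with load factor $O(\log^2n/\varepsilon)$.

## 3 Lower Bounds

We now prove Theorem 1.2. In both constructions the bound $\Lambda_t$ is the same in every round, placements are single servers, and each job has load 1 on each of its permissible servers.

### 3.1 The Load Factor

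The adversary hides a safe region for each group of jobs, much as in the lower bound for uniform task systems [10]. Finding the region takes many moves. A group that fails to find it adds only a little load elsewhere, but many nested groups together add a lot.

**Theorem 3.1** *Let $1\le p\le\infty$, $\beta\ge1$ and $\mu=\min\{p,\log_2n\}$. Every $(\alpha,\beta)$-competitive algorithm has $\alpha\ge2^{-18\beta}\mu$. This holds even for randomized algorithms that meet both guarantees only in expectation.*

*Proof:* We use $\Lambda_t=2$. Put
$$g=\lceil8\beta\rceil\le9\beta,\qquad m=2^g,\qquad h=\lfloor\mu/g\rfloor .$$
Two jobs with the same single permissible server show that $\alpha\ge1$. So we may assume that $\mu\ge g$, and then $h\ge\mu/(2g)$. Arrange $m^h\le n$ servers as the leaves of a complete $m$-ary tree of height $h$.

We define a random *game* at each node. The game at a leaf is a single round with no arrivals or departures, which we call a *probe* of that leaf. The game at a node $v$ of height $k\ge1$ has three parts.

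1. In one round, $m^{k-1}$ jobs of *level* $k$ arrive. Their permissible servers are the leaves below $v$. All children of $v$ start unmarked.
2. There follow $g$ *epochs*. At the start of an epoch, a uniformly random half of the unmarked children become marked. Then $m^k$ subgames are played in succession. Each is played at a uniformly random marked child, with fresh randomness.
3. In one round, the jobs from part 1 leave.

The input is the game at the root. The total number $J_k$ of jobs of level $k$ is not random. Let $Z$ be a common multiple of the $J_k$ that is at least the algorithm's additive constant. For a job of level $k$, the first placement and every later move cost $Z/J_k$.

In each game at an internal node, exactly one child is never marked. The offline schedule puts one job from part 1 on each leaf below that child, and never moves it. Subgames take place only below marked children, so no server ever has more than one job. The norm is at most $m^{h/p}\le2$, and the schedule is feasible. Its cost is $hZ$.

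Now fix a job $j$ of level $k$. Let $N_j$ be the number of times that the online algorithm moves it after its first placement. For each of the $gm^k$ subgames $\Gamma$ of its game, define:

- $Y_\Gamma$, the server of $j$ just before $\Gamma$ starts;
- $H_\Gamma$, the fraction of the probes in $\Gamma$ that are probes of $Y_\Gamma$;
- $X_\Gamma$, the fraction of the probes in $\Gamma$ in which $j$ is on the probed server.

Unless $j$ moves during $\Gamma$, we have $X_\Gamma=H_\Gamma$. Since $H_\Gamma\le1$,
$$\sum_\Gamma X_\Gamma\ge\sum_\Gamma H_\Gamma-N_j.\tag{6}$$

Given the past and the current marks, each marked child is chosen for $\Gamma$ with probability at least $1/m$. By symmetry, each probe in $\Gamma$ is then uniform over the $m^{k-1}$ leaves below the chosen child. Hence
$$\mathbf E\,H_\Gamma\ge m^{-k}\Pr[\,Y_\Gamma\text{ is below a marked child}\,].$$
The server on which $j$ enters an epoch is chosen before the new marks are drawn. With probability at least $1/2$, it is below a child that is marked during the epoch. So the probability in the last display is at least $\frac12-\Pr[\,j\text{ moves during the epoch}\,]$.

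Summing over the $m^k$ subgames of each epoch gives $\mathbf E\sum_\Gamma H_\Gamma\ge g/2-\mathbf EN_j$. All these subgames have the same number of probes. By (6), at a uniformly random probe of its game, job $j$ is on the probed server with probability at least
$$m^{-k}\Bigl(\frac12-\frac{2\,\mathbf EN_j}{g}\Bigr).$$

Let $\nu_k$ be the average of $\mathbf EN_j$ over the jobs of level $k$. The expected online cost is $Z\sum_k(1+\nu_k)$, and this is at most $\beta hZ+Z$. Therefore $\sum_k\nu_k\le\beta h$.

The games of height $k$ divide all the probes into equal parts, and each of them has $m^{k-1}$ jobs of level $k$. At a uniformly random probe of the whole input, the expected load of the probed server is thus at least
$$\sum_{k=1}^h\frac1m\Bigl(\frac12-\frac{2\nu_k}g\Bigr)\ge\frac hm\Bigl(\frac12-\frac{2\beta}g\Bigr)\ge\frac h{4m}.$$
This expectation is at most $2\alpha$. Since $g\ge8$, we conclude that
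$$\alpha\ge\frac{\mu}{16\,g\,2^g}\ge4^{-g}\mu\ge2^{-18\beta}\mu.\qquad\square$$

**Remark 3.1** We may replace each job whose moves cost $c$ by $c$ jobs of load $1/c$ whose moves cost 1. The proof treats each job separately, so it still applies. Hence in the setting of [9], where reassignments are counted and $p=\infty$, a constant load factor forces a migration ratio $\Omega(\log\log n)$.

### 3.2 The Migration Ratio

Here the adversary makes each job search outward on a star, and removes it at the worst moment. We first need a fact of a kind familiar from online bidding [13].

**Lemma 3.1** *For every $1\le\rho<3+2\sqrt2$ there is a number $D$ with the following property. If $1=x_0<x_1<\dots<x_k$ and*
$$2(x_1+\dots+x_{l-1})+x_l\le\rho\,x_{l-1}\qquad\text{for }1\le l\le k,\tag{7}$$
*then $x_k<D$.*

*Proof:* Let $u_l=(x_1+\dots+x_l)/x_l$, with $u_0=0$. Fix $l$ and write $u=u_{l-1}$. Condition (7) says that $x_l/x_{l-1}\le\rho-2u$. In particular, $0<\rho-2u\le\rho$. Since $u_l=1+u\,x_{l-1}/x_l$,
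$$u_l-u\ge1-u+\frac u{\rho-2u}=\frac{2u^2-(\rho+1)u+\rho}{\rho-2u}.$$
The numerator is at least $c=(6\rho-\rho^2-1)/8$, which is positive for the given range of $\rho$. Thus $u_l-u_{l-1}\ge c/\rho$. As $u_{k-1}<\rho/2$, we get $k\le1+\rho^2/(2c)$. Finally, $x_k\le\rho^k$. □

**Theorem 3.2** *For every $1<p\le\infty$ and $\beta<3+2\sqrt2$ there is a $\gamma>0$ such that, for all sufficiently large $n$, no deterministic algorithm is $(n^\gamma,\beta)$-competitive. This holds even if the jobs differ only in their arrival and departure times, and their common metric is a star.*

*Proof:* Assume $\beta\ge1$. Choose $\lambda>1$ and $\rho$ with $\beta\lambda<\rho<3+2\sqrt2$. Take $D$ from Lemma 3.1 and a positive integer $h$ with $\lambda^h\ge D$. Put
$$m=\lfloor(n/2)^{1/h}\rfloor,\qquad q=m^{1-1/p},\qquad\gamma=\frac{1-1/p}{2h},\qquad\alpha=n^\gamma,\qquad\Lambda=2n.$$
Then $\alpha=O(\sqrt q)$, so $\alpha\le(q-1)/(2h)$ for large $n$.

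All jobs originate at the center of a star, which is not a server. For $1\le i\le h$, *group* $i$ consists of $m^i$ leaves at distance $\lambda^i$ from the center. These leaves, at most $n$ in all, are the permissible servers of every job.

Suppose that an algorithm is $(\alpha,\beta)$-competitive. For a given job, let $i_1<\dots<i_k$ be the successive record highs of its group number, and let $x_l=\lambda^{i_l}$ and $x_0=1$. The algorithm has paid at least $2(x_1+\dots+x_{k-1})+x_k$ for this job. Call the job *spent* as soon as (7) fails. By Lemma 3.1, a job that is not spent has never been in group $h$. In each of $T$ rounds, the adversary removes all spent jobs, adds one new job, and announces the bound $\Lambda$.

Let $g(j)$ be one more than the highest group occupied by job $j$ before the last round in which it is present. If it is present for only one round, let $g(j)=1$. Then $g(j)\le h$. The offline schedule puts $j$ on a least loaded server of group $g(j)$ and never moves it.

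We check that this schedule is feasible. By induction on $T$, the input before the last round is feasible, so the online algorithm obeys its load bound in all rounds before $T$. By Hölder's inequality, it has at most $\alpha\Lambda q^i$ jobs in group $i$ in those rounds. It therefore has at most
$$K_i=\frac{\alpha\Lambda q^i}{q-1}$$
jobs in the groups below $i$.

When a job arrives, every other job present with $g(j)=i$ was kept by the algorithm in a group below $i$ in the preceding round. Hence no offline server in group $i$ ever has load more than $1+K_i/m^i$. The offline norm is at most
$$\sum_{i=1}^hm^{i/p}\Bigl(1+\frac{K_i}{m^i}\Bigr)\le n+\frac{h\alpha\Lambda}{q-1}\le\Lambda,$$
as required.

If a job becomes spent at its $k$th record, the offline schedule pays $\lambda x_{k-1}$ for it, while the algorithm pays more than $\rho x_{k-1}$. At most $\alpha\Lambda n$ jobs are unspent at the end, and each costs the offline schedule at most $\lambda^h$. Thus
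$$M\le\beta M^*+\eta\le\frac{\beta\lambda}{\rho}M+\beta\alpha\Lambda n\lambda^h+\eta .$$
Since $\beta\lambda<\rho$, this bounds $M$ independently of $T$. But every job costs at least 1, so $M\ge T$. This is a contradiction for large $T$. □

## 4 File Migration with Limited Memory

So far a job has had no reason to move except congestion. We now consider files, which must also stay close to their users.

The network is a metric $d$ on $n$ nodes, and node $v$ has memory $k_v>0$. Each file $F$ has a size $z_F$, an integer migration factor $D_F\ge1$, and a single copy with a given initial location. A request for $F$ at node $v$ costs the distance from $v$ to the file. Before the first request and after each request, files may be moved, at a cost of $D_F$ times the distance. After these moves, the files at each node must fit in its memory. We assume that this is possible.

With unlimited memories, constant ratios have long been known [4]. Albers and Koga [1] obtained constant ratios for direct-mapped memories on particular topologies. For general networks, Awerbuch, Bartal and Fiat [5] treat the broader problem in which files may also be replicated. Their factors for storage and communication are polylogarithmic in $n$ and the diameter. We combine Theorem 1.1 with the blocks and medians of the Move-To-Min algorithm of [4].

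**Theorem 4.1** *On every network, single-copy file migration has a deterministic algorithm that uses memory $O(\log n)\,k_v$ at each node $v$ and is 61-competitive, up to an arbitrarily small additive constant, against an offline algorithm with memories $k_v$.*

*Proof:* Fix a file $F$ and write $D=D_F$. Divide its requests into consecutive blocks of $D$ requests, followed by a last block with fewer, possibly none. Let $c_1$ be the initial location of $F$. When block $b$ is complete, let $c_{b+1}$ be a node that minimizes the total distance to the requests of that block.

Each opportunity to move files is a round, with $p=\infty$ and $\Lambda_t=1$. For block $b$ we create a job with origin $c_b$ and metric $D\cdot d$. It may be placed at any node $v$, where its load is $z_F/k_v$. The job of block 1 arrives in the first round. In the round after block $b$ is completed, its job leaves and the job of block $b+1$ arrives.

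We run the algorithm of Theorem 1.1 on the jobs of all the files, with $\varepsilon=1/6$, and keep each file where its current job is. The memory bound follows, and $M\le6M^*+\eta$.

Let OPT be the optimal offline cost for the files. Let $y_1=c_1$, and let $y_{b+1}$ be the offline location of $F$ when the last request of a complete block $b$ is served. Let $O_b$ be the offline cost of serving block $b$ and of moving $F$ while the job of block $b$ is present. Put $O_0=0$.

Let $y$ be $y_b$ or, if block $b$ is complete, $y_{b+1}$. Throughout the block, the offline distance of $F$ from $y$ is at most the migration part of $O_b$ divided by $D$. The block has at most $D$ requests, so
$$\sum_{v\in\text{block }b}d(v,y)\le O_b.\tag{8}$$
If the block is complete, the choice of $c_{b+1}$ gives, for either value of $y$,
$$D\,d(c_{b+1},y)\le\sum_{v\in\text{block }b}\bigl(d(c_{b+1},v)+d(v,y)\bigr)\le2O_b.\tag{9}$$

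Placing every job at the offline location of its file gives a feasible schedule. By (9), this schedule pays at most $D\,d(c_b,y_b)+O_b\le2O_{b-1}+O_b$ for the job of block $b$. Summing over blocks and files, we get $M^*\le3\,\mathrm{OPT}$.

Let $M_b$ be the online migration cost of the job of block $b$. This job stays within distance $M_b/D$ of $c_b$. By (8) and (9), serving the block costs at most
$$M_b+D\,d(c_b,y_b)+\sum_{v\in\text{block }b}d(y_b,v)\le M_b+2O_{b-1}+O_b.$$
For migration, we charge the file for following the job and, if the block is complete, for returning to $c_b$ and going on to $c_{b+1}$ by way of $y_b$. By (9), this is at most $2M_b+2O_{b-1}+2O_b$. The total online cost is therefore at most
$$3M+7\,\mathrm{OPT}\le61\,\mathrm{OPT}+3\eta.\qquad\square$$

## 5 Conclusions

We have studied $L_p$ load balancing when jobs leave at unknown times and each job pays for its moves, starting from its origin, in a metric of its own. A load factor $O(\min\{p,\log n\}/\varepsilon)$ suffices for a migration ratio $3+2\sqrt2+\varepsilon$. For fixed $\varepsilon$, this load factor is optimal up to a constant among algorithms with a constant migration ratio. For $p>1$, no deterministic algorithm can go below $3+2\sqrt2$ without a polynomial load factor.

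We have not determined the best migration ratio for load factors $\alpha$ well below $\mu=\min\{p,\log_2 n\}$, where Theorem 3.1 gives the lower bound $\Omega(\log(\mu/\alpha))$. We also do not know whether the factor $\log n$ in memory is needed in Theorem 4.1.

## References

[1] S. Albers and H. Koga. Page migration with limited local memory capacity. In *Proc. Workshop on Algorithms and Data Structures*, 1995.

[2] B. Awerbuch, Y. Azar, E. F. Grove, M.-Y. Kao, P. Krishnan, and J. S. Vitter. Load balancing in the $L_p$ norm. In *Proc. 36th IEEE Symposium on Foundations of Computer Science*, 1995.

[3] B. Awerbuch, Y. Azar, S. Plotkin, and O. Waarts. Competitive routing of virtual circuits with unknown duration. In *Proc. 5th ACM-SIAM Symposium on Discrete Algorithms*, pages 321–327, 1994.

[4] B. Awerbuch, Y. Bartal, and A. Fiat. Competitive distributed file allocation. In *Proc. 25th ACM Symposium on Theory of Computing*, 1993.

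[5] B. Awerbuch, Y. Bartal, and A. Fiat. Distributed paging for general networks. *Journal of Algorithms*, 28(1):67–104, 1998.

[6] Y. Azar, A. Broder, and A. Karlin. On-line load balancing. In *Proc. 33rd IEEE Symposium on Foundations of Computer Science*, pages 218–225, 1992.

[7] Y. Azar, N. Buchbinder, and T. Epshtein. Load balancing with duration predictions. arXiv:2512.12202, 2025.

[8] Y. Azar, B. Kalyanasundaram, S. Plotkin, K. Pruhs, and O. Waarts. Online load balancing of temporary tasks. In *Proc. Workshop on Algorithms and Data Structures*, 1993.

[9] S. Bhattacharya, N. Buchbinder, R. Levin, and T. Saranurak. Chasing positive bodies. In *Proc. 64th IEEE Symposium on Foundations of Computer Science*, 2023. arXiv:2304.01889.

[10] A. Borodin, N. Linial, and M. Saks. An optimal on-line algorithm for metrical task system. *Journal of the ACM*, 39(4):745–763, 1992.

[11] G. S. Brodal and R. Fagerberg. Dynamic representations of sparse graphs. In *Proc. Workshop on Algorithms and Data Structures*, 1999.

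[12] I. Caragiannis. Better bounds for online load balancing on unrelated machines. In *Proc. 19th ACM-SIAM Symposium on Discrete Algorithms*, 2008.

[13] M. Chrobak and C. Kenyon-Mathieu. Competitiveness via doubling. *SIGACT News*, 37(4), 2006.

[14] A. Gupta, A. Kumar, and C. Stein. Maintaining assignments online: matching, scheduling, and flows. In *Proc. 25th ACM-SIAM Symposium on Discrete Algorithms*, 2014.

[15] B. Kalyanasundaram and K. Pruhs. The online transportation problem. *SIAM Journal on Discrete Mathematics*, 13(3), 2000.

[16] T. Kesselheim, M. Molinaro, and S. Singla. Supermodular approximation of norms and applications. In *Proc. 56th ACM Symposium on Theory of Computing*, 2024. arXiv:2406.15180.

[17] R. Krishnaswamy, S. Li, and V. Suriyanarayana. Online unrelated-machine load balancing and generalized flow with recourse. In *Proc. 55th ACM Symposium on Theory of Computing*, 2023. arXiv:2211.16216.

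[18] N. E. Young. On-line file caching. *Algorithmica*, 33(3):371–383, 2002.
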